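\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\s{\sigma}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp computational threshold for the dynamic cavity equations\\ of the symmetric kinetic Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the worst-case cost of solving the dynamic cavity equations for the synchronous kinetic Ising model with symmetric couplings $|J_{ij}|\le 1$ and static fields, on graphs of maximum degree $\Delta\ge3$. The initial state is specified by consistent one- and two-site marginals. If $(\Delta-1)\tanh\beta\le1$, the local magnetization given by the equations at time $t$ can be computed to any fixed accuracy in polynomial time. If $(\Delta-1)\tanh\beta>1$, computing it to within a constant $\eps_0(\Delta,\beta)$ is \#P-hard, even for ferromagnets and with $t$ written in unary. The proof combines \textit{(a)} a tree of spins which turns a counting problem into an exponentially weak pulse of field, and \textit{(b)} the amplification of this pulse by the unstable paramagnetic state, which is taken as the initial state. For independent initial spins hardness is proved when $\Delta>C$ and $(\Delta-1)\tanh\beta\ge1+C/\Delta$, where $C$ is an absolute constant.
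\end{abstract}

\maketitle

\section{Introduction}

Stochastic spin dynamics on sparse graphs is used to model magnets, neural networks, epidemics and the spread of opinions. On a tree the statics of such systems is solved by the cavity method \cite{MM}, with one number per directed edge. The dynamics is solved by the same method \cite{Neri,Kanoria}, but each message is then a distribution over spin histories and its size is exponential in the time $t$. Much of the work on the dynamic cavity method has aimed at removing this cost.

It can be removed exactly on fully asymmetric networks \cite{DGZ,Neri} and for unidirectional dynamics \cite{Lokhov}. When links carry feedback and spins can flip back, approximations are used. These include the one-time approximation \cite{Neri,AM}, the projection of messages on Markov processes of order $n$ proposed by Del Ferraro and Aurell \cite{DFA}, the cavity master equation \cite{CME} and matrix product messages \cite{BDF,CB,CBB}. The local-field equations of \cite{LRW} are exact, and they too involve whole histories. For the ferromagnetic kinetic Ising model Del Ferraro and Aurell found numerically that the closure with $n=1$ is accurate above the critical temperature and deteriorates below it. They left open how much is gained at higher order. Their observation raises a question about all closures at once: down to which temperature can the equations be solved, with a guaranteed accuracy, at a cost polynomial in $t$?

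In this paper we answer the question for synchronous updates, symmetric couplings $|J_{ij}|\le1$, static fields and degrees at most $\Delta$, with initial states given by one- and two-site marginals. The limit is exactly the critical point $(\Delta-1)\tanh\beta=1$ of the Bethe lattice. At and above the critical temperature any fixed accuracy is attainable in polynomial time. At every lower temperature there is a constant accuracy which is \#P-hard to attain (Theorem~\ref{th:main}). The hard instances have a correlated initial state and some exponentially small parameters, written with polynomially many digits. With independent initial spins we locate the threshold for large $\Delta$, up to a factor $1+O(1/\Delta)$ (Theorem~\ref{th:prod}).

Computational thresholds at the uniqueness point of a tree are known for static problems, notably for the hard-core model \cite{Weitz,Sly} and, recently, for Ising two-spin correlations \cite{Post}. There the hard quantity belongs to the Gibbs measure of a graph with many loops, and iterating the cavity equations is cheap. Here the hard quantity is the output of the cavity equations themselves. To our knowledge no hardness of approximation was known for it at any temperature.

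The high-temperature half of the result adapts an argument of Mossel and Sly \cite{MS}. The low-temperature half is the main contribution and has two ingredients. The first is an amplifier, a fixed graph whose escape from the paramagnetic state is advanced or delayed by one very weak pulse of field. The second is a tree of weakly coupled spins which emits such a pulse, with a sign that is \#P-hard to predict. We construct them in Secs.~\ref{sec:amp} and \ref{sec:pulse} and combine them in Sec.~\ref{sec:res}.

\section{The dynamic cavity equations}

\subsection{The computational problem}

Let $\mathcal G=(V,E)$ be a finite simple graph with couplings $K_{ij}=K_{ji}=\beta J_{ij}$ and fields $h_i$. At each time $s\ge1$ all spins are updated independently, with probabilities
\begin{equation}\label{eq:w}
w_i(\s_i^s|\s_{\partial i}^{s-1})=\frac{1+\s_i^s\tanh H_i^s}{2},\qquad H_i^s=h_i+\sum_{j\in\partial i}K_{ij}\s_j^{s-1}.
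\end{equation}
The initial condition is a \emph{Bethe state}: a law $P^0_i$ for each spin and a law $P^0_{ij}$ with marginals $P_i^0,P_j^0$ for each edge. Independent spins correspond to $P^0_{ij}=P^0_iP^0_j$. Write $X_i=(\s_i^0,\dots,\s_i^t)$, and $X_i'$ for the same history without its last entry. Up to normalization, the update and output equations \cite{Neri,Kanoria,DFA} are
\begin{align}
\mu^t_{i\to j}(X_i|X_j)&=P^0_{ij}(\s_i^0|\s_j^0)\sum_{\{X_k'\}}\ \prod_{s=1}^t w_i(\s_i^s|\s_{\partial i}^{s-1})\prod_{k\in\partial i\setminus j}\mu^{t-1}_{k\to i}(X_k'|X_i'),\label{eq:bp}\\
P^t_i(X_i)&=P_i^0(\s_i^0)\sum_{\{X_k'\}}\ \prod_{s=1}^t w_i(\s_i^s|\s_{\partial i}^{s-1})\prod_{k\in\partial i}\mu^{t-1}_{k\to i}(X_k'|X_i'),\label{eq:out}
\end{align}
starting from $\mu^0_{i\to j}=P^0_{ij}(\s_i^0|\s_j^0)$. The output of interest is $m_i(t)=\sum_{X_i}\s_i^tP_i^t(X_i)$.

Substituting \eqref{eq:bp} repeatedly into \eqref{eq:out} unrolls $\mathcal G$ into its \emph{cover}, the tree of non-backtracking walks from $i$. Hence $m_i(t)=\E\s_o^t$, where $o$ is the root of the cover and the dynamics \eqref{eq:w} runs on the cover from the Markov random field with marginals $P^0$. This expectation is unchanged if the cover is cut to a ball of radius at least $t$ around $o$. We write $|v|=\dist(o,v)$.

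For fixed $\Delta\ge3$ and $\beta>0$, an instance of the problem $\mathrm{DC}(\Delta,\beta)$ consists of a graph of maximum degree at most $\Delta$, rational numbers $\tanh K_{ij}$ with $|K_{ij}|\le\beta$, rational numbers $\tanh h_i$, a rational Bethe state, a vertex $i$, and a time $t$ written in unary. To solve it \emph{with accuracy $\eps$} is to return a number within $\eps$ of $m_i(t)$. Hardness refers to polynomial-time Turing reductions. Throughout, $b=\Delta-1$.

For an instance of length $\mathcal N$, exact evaluation of \eqref{eq:bp} and \eqref{eq:out} up to time $n$ takes $2^{O(n)}\mathcal N$ operations on rationals of $2^{O(n)}\mathcal N$ digits. It therefore costs $2^{O(n)}\mathrm{poly}(\mathcal N)$.

\subsection{Propagation of disagreements}

We compare processes on a tree by driving them with the same independent uniform variables $U_v^s\in[0,1]$, setting $\s_v^s=+1$ when $U_v^s\le w_v(+1|\cdot)$. For a ferromagnet ($K_{vw}\ge0$) all spins are then increasing functions of the initial spins and of the fields, which may depend on time. Flipping a neighbour with coupling $K\ge0$ changes $w_v$ by
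\begin{equation}\label{eq:psi}
\psi_K(H)=\frac{\tanh(H+K)-\tanh(H-K)}{2}=\frac{\sinh K\cosh K}{\cosh^2H+\sinh^2K},\qquad e^{-H^2}\tanh K\le\psi_K(H)\le\tanh K,
\end{equation}
where $H$ is the rest of the local field. Consider two copies of a ferromagnet whose fields differ by $\delta h_v^s$. The probability $q_v(s)$ that they disagree at $v$ at time $s$ then obeys
\begin{equation}\label{eq:dis}
q_v(s)\le\tfrac12|\delta h_v^s|+\sum_{w\in\partial v}\tanh(K_{vw})\,q_w(s-1).
\end{equation}

On the light cone there is an exact formula. Let $v_0,\dots,v_L$ be a path, and let two copies with the same fields differ at time $r$ exactly at $v_0$. Let $H_k$ be the field $H_{v_k}^{r+k}$ without the term of $v_{k-1}$. Influence travels by at most one edge per step, so the $H_k$ depend neither on $\s_{v_0}^r$ nor on the variables $U_{v_j}^{r+j}$, $1\le j\le L$. Averaging over these variables first gives
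\begin{equation}\label{eq:cone}
q_{v_L}(r+L)=\E\prod_{k=1}^L\psi_{K_{v_{k-1}v_k}}(H_k).
\end{equation}

\section{Loss of memory}

The spin $\s_o^t$ depends only on the updates $(v,s)$ with $|v|+s\equiv t \pmod 2$. Performing only those updates gives the \emph{alternating dynamics}, in which the even and the odd vertices are refreshed in turn. On a finite tree with static fields this is a sequence of heat-bath updates for the Ising measure $\pi\propto\exp(\sum K_{vw}\s_v\s_w+\sum h_v\s_v)$.

We use the censoring inequality of Peres and Winkler (\cite{PW}, Theorem 1.1, the remark after it, and Lemma 2.1). It states that if a ferromagnet starts from a law $\nu_0$ with $\nu_0/\pi$ increasing, then the density remains increasing under any fixed sequence of heat-bath updates, and omitting some of the updates gives a stochastically larger law. The next lemma is the recursion of \cite{MS}, kept in local form because we need it on both sides of the transition.

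\begin{lemma}\label{lem:ms}
Consider a ferromagnet on a finite tree with degrees at most $\Delta$, $\tanh K_{vw}\le\theta<1$ and arbitrary static fields. Let $\nu_s$ be the law of the alternating dynamics, with $\nu_0/\pi$ increasing or decreasing, and put $e_v(s)=|\nu_s(\s_v)-\pi(\s_v)|$. Then $e_v(s)$ is nonincreasing in $s$. For every $R\ge1$ and $\zeta>0$ there is $\tau=\tau(\Delta,\theta,R,\zeta)$ such that
\begin{equation}\label{eq:ms}
e_v(s+\tau)\le\theta^R\sum_{\dist(u,v)=R}e_u(s)+\zeta\sum_{\dist(u,v)\le R}e_u(s).
\end{equation}
Moreover $e_v(\tau)\le\omega_R+2\zeta$, where $\omega_R$ is the oscillation of the mean of $\s_v$ under $\pi$ conditioned on the spins at distance $R$ from $v$.
\end{lemma}

\begin{proof}
By spin reversal we may take the density increasing. Then $\nu_s$ dominates $\pi$ by the FKG inequality, and it dominates $\nu_{s+1}$ by censoring. This proves the first claim. Couple $Y\sim\nu_s$ and $Z\sim\pi$ with $Y\ge Z$, so that $2\Pr(Y_u\ne Z_u)=e_u(s)$.

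During the next $\tau$ steps omit all updates at distance $R$ or more from $v$. Let $F(x)$ be the resulting mean of $\s_v$ from the configuration $x$. Let $\bar F(x)$ be its mean under $\pi$, given the values of $x$ at distance $R$. By \eqref{eq:psi}, each update has probability at least $1-\tanh(\Delta\artanh\theta)$ of giving a value that does not depend on the neighbours. Any two consecutive steps thus erase the state inside the ball with a probability bounded below in terms of $\Delta,\theta,R$. We can therefore choose $\tau$ so that $|F-\bar F|\le\zeta$.

Censoring and the invariance of $\pi$ give $e_v(s+\tau)\le\E[F(Y)-F(Z)]$, which proves the last claim. Changing one spin $u$ at distance $R$ changes $\bar F$ by at most $2\theta^R$. Indeed, given the other spins at that distance, the spins on the path from $u$ to $v$ form a Markov chain, and by \eqref{eq:psi} each of its steps contracts total variation by a factor at most $\theta$. Since $F$ depends only on the spins within distance $R$,
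\[
F(Y)-F(Z)\le2\theta^R\sum_{\dist(u,v)=R}\mathbf 1_{Y_u\ne Z_u}+2\zeta\sum_{\dist(u,v)\le R}\mathbf 1_{Y_u\ne Z_u}.
\]
Taking expectations gives \eqref{eq:ms}.
\end{proof}

\begin{lemma}\label{lem:easy}
If $b\tanh\beta\le1$, then for every $\eps\in(0,1/2)$ there is $n=n(\eps,\Delta,\beta)$ such that $|m_i(t)-m_i(n)|\le\eps$ for all instances and all $t\ge n$. If $b\tanh\beta<1$ one can take $n=O(\log(1/\eps))$.
\end{lemma}

\begin{proof}
Work on the ball of radius $t$ in the cover. Since it is a tree, a change of signs of the spins makes it ferromagnetic. The process lies between those started from all plus and all minus, and Lemma~\ref{lem:ms} applies to both with $\theta=\tanh\beta$, whichever sublattice is updated first. It suffices to make $e_o(n)\le\eps/2$ for these two starts. If $b\theta<1$, choose $R$ and then $\zeta$ so that the coefficients in \eqref{eq:ms} sum to at most $1/2$. Then $\max_ve_v(k\tau)\le2^{1-k}$.

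If $b\theta=1$, we show that $\omega_R\to0$ uniformly in the fields. A static cavity field $x$ is transmitted through an edge with $\tanh K=\theta$ as
\begin{equation}\label{eq:phi}
\phi(x)=\artanh(\theta\tanh x).
\end{equation}
The derivative $\phi'$ is even and strictly decreasing on $[0,\infty)$. Hence $\phi(y+x)-\phi(y-x)\le2\phi(x)<2\theta x$ for all $y$ and all $x>0$, and a weaker coupling only lowers this bound. Half the difference between the cavity fields produced by plus and by minus spins $k$ levels below is therefore at most $x_k$, where $x_1=b\beta$ and $x_{k+1}=b\phi(x_k)$. Since $b\phi(x)<x$ for $x>0$, we have $x_k\to0$ and $\omega_R\le2\Delta\phi(x_{R-1})\to0$.
\end{proof}

\section{Amplification below the critical temperature}\label{sec:amp}

An \emph{amplifier} is a finite connected non-bipartite graph $A$ with a uniform coupling $K>0$, an initial Bethe state, and a nonempty set of vertices called \emph{ports}. We root its cover at a port, and also call ports all vertices of the cover that lie above one. Apply the field $u_s\in[-1,1]$ to every port in the update at time $s$, and no field elsewhere. We write $\Phi_t(u)=\E\s_o^t$. This is an increasing function of $u=(u_1,\dots,u_t)$. A number used in place of $u$ denotes a constant sequence.

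\subsection{Moving a field in time}

We first show that a field at one time outweighs much weaker fields at all other times, earlier as well as later. The method of comparing partial derivatives is that of Aizenman and Grimmett in percolation \cite{AG}.

\begin{lemma}\label{lem:move}
For every amplifier there are integers $\Lambda\ge2$ and $D\ge0$, independent of $t$, such that for $1\le r\le t-D$
\begin{equation}\label{eq:move}
u_r-u_r'\ge\sum_{s\ne r}\Lambda^{|s-r|}(u_s'-u_s)_+\quad\Longrightarrow\quad\Phi_t(u)\ge\Phi_t(u').
\end{equation}
If every vertex is a port, one can take $D=0$.
\end{lemma}

\begin{proof}
The symbol $\asymp$ denotes equality up to positive factors bounded above and below in terms of $A$ and $K$ only. The function $f_s(x)=\E[\s_o^t\,|\,\s^s=x]$ is increasing and depends on finitely many spins. Let $\nabla_vf_s\ge0$ be its increment when $x_v$ is raised from $-1$ to $+1$, and set
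\[
I(v,s)=\E\,\nabla_vf_s(\s^s),\qquad I(s)=\sum_vI(v,s).
\]
Differentiating \eqref{eq:w} and using that local fields are bounded, we get
\begin{equation}\label{eq:der}
\frac{\partial\Phi_t}{\partial u_s}=\sum_{v\ \mathrm{port}}\E\,\frac{\nabla_vf_s(\s^s)}{2\cosh^2H_v^s}\asymp\sum_{v\ \mathrm{port}}I(v,s).
\end{equation}

For $s<t$, $f_s(x)$ is the mean of $f_{s+1}$ under a product law. Raising $x_v$ raises the probability of $+1$ at each $w\in\partial v$ by an amount $\asymp1$, and changes nothing else. Make these changes one at a time. The change at $w$ contributes that amount times the mean of $\nabla_wf_{s+1}\ge0$ under an intermediate product law. This law differs from the law of $\s^{s+1}$ given $\s^s=x$ only on $\partial v$, so their ratio is $\asymp1$. Averaging over $x$,
\begin{equation}\label{eq:harnack}
I(v,s)\asymp\sum_{w\in\partial v}I(w,s+1).
\end{equation}
Summing over $v$ gives $I(s)\asymp I(s+1)$.

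Since $A$ is connected and not bipartite, there is $D$ such that every vertex of the cover is reached from some port by a walk of exactly $D$ steps. Using \eqref{eq:harnack} $D$ times and then \eqref{eq:der}, we see that $I(r+D)$ is at most a constant times $\partial\Phi_t/\partial u_r$. On the other hand $\partial\Phi_t/\partial u_s\le I(s)\le C_0^{|s-r|+D}I(r+D)$ for a constant $C_0$. For a suitable $\Lambda$ we thus have
\[
0\le\partial\Phi_t/\partial u_s\le\Lambda^{|s-r|}\,\partial\Phi_t/\partial u_r
\]
for all $s\ne r$ and all $u$. Integration along the segment from $u'$ to $u$ gives \eqref{eq:move}.
\end{proof}

\subsection{Escape from the paramagnetic state}

\begin{lemma}\label{lem:amp}
Let $b\tanh\beta>1$. There is an amplifier with rational data, degrees at most $\Delta$, $K\le\beta$ and a single port of degree two, and there are constants $c_*,C_*>0$, such that $a_h(t):=\Phi_t(h)$ satisfies $a_h(0)=0$ and, for $0<h\le1/2$,
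\begin{align}
&\Phi_{W+t}(\underbrace{0,\dots,0}_{W},h,\dots,h)=a_h(t)\quad\text{for all }W,t\ge0,\label{eq:shift}\\
&a_h(t)\ge c_*\quad\text{for all }t\ge C_*\log(1/h).\label{eq:escape}
\end{align}
\end{lemma}

\begin{proof}
Choose a rational $\theta\le\tanh\beta$ with $1/b<\theta<1/\sqrt b$, then $\theta'\in(1/b,\theta)$ and an integer $g$ with $\theta'^gb^{g-1}\ge2$. There are $\Delta$-regular graphs of girth greater than $g$ \cite{ES}. Passing to a component of the bipartite double cover, we may take one that is connected and bipartite. Subdivide one edge lying on a cycle, and let the new vertex $p$ be the port. The resulting graph $A$ has an odd cycle.

Set $\tanh K=\theta$ and $P^0_{ij}=(1+\theta\s_i\s_j)/4$. On any ball of the cover the initial law is then the zero-field Ising measure $\pi_0$ with free boundary. It is symmetric under spin reversal and invariant under the zero-field alternating dynamics. This gives $a_h(0)=0$ and \eqref{eq:shift}.

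To prove \eqref{eq:escape}, keep the field $h$ only on the ports with $|v|\le L$, where $L\le t$ is chosen below. This can only lower the magnetization. Let $\pi$ be the corresponding Ising measure on the ball of radius $t$.

\emph{Statics.} With $\phi$ as in \eqref{eq:phi}, define cavity fields on the directed edges of $A$ by
\[
x^{(0)}_{i\to j}=0,\qquad x^{(k+1)}_{i\to j}=h\,\mathbf 1_{i=p}+\sum_{l\in\partial i\setminus j}\phi\bigl(x^{(k)}_{l\to i}\bigr).
\]
Then $\pi(\s_o)=\tanh\bigl(h+\sum_{l\in\partial p}\phi(x^{(L)}_{l\to p})\bigr)$. Let $y_k$ be the smallest of the $x^{(k)}_{i\to j}$; it is nondecreasing in $k$. Every branch of the cover is infinite, and every vertex is within $\mathrm{diam}(A)$ of a port. Each branch therefore contains a port at bounded depth, so $y_{k_0}\ge ch$ for some constants $k_0$ and $c>0$.

Choose $z>0$ such that $\phi(x)\ge\theta'x$ on $[0,b^gz]$. Starting from the constant value $\min(y_k,z)$, the linear recursion with $\theta'x$ in place of $\phi(x)$ and with $h=0$ stays in this interval for $g$ steps. It is thus a lower bound for the true recursion. A non-backtracking walk of $g$ steps meets $p$ at most once, and has $b$ continuations at every other vertex. So every directed edge has at least $b^{g-1}$ such continuations, and
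\[
y_{k+g}\ge\theta'^gb^{g-1}\min(y_k,z)\ge2\min(y_k,z).
\]
For some $L=O(\log(1/h))$ we get $y_L\ge z$, and hence $\pi(\s_o)\ge\theta\tanh z=:2c_*$.

\emph{Dynamics.} The density $\pi_0/\pi$ is decreasing, so Lemma~\ref{lem:ms} applies with $\nu_0=\pi_0$. As in \cite{BKMP}, we weight vertices by their depth. There is no field beyond depth $L$, so
\[
e_v(0)=\pi(\s_v)\le\min(1,\theta^{|v|-L})\le b^{(L-|v|)/2}.
\]
Every vertex has at most $b$ children. Going $j$ steps up from $v$ and $R-j$ steps down therefore reaches at most $b^{R-j}$ vertices, all of depth $|v|+R-2j$. Thus
\[
\sum_{\dist(u,v)=R}b^{-|u|/2}\le(R+1)\,b^{R/2}\,b^{-|v|/2}.
\]
Since $\theta\sqrt b<1$, we can choose $R$ and then $\zeta$ with $(R+1)(\theta\sqrt b)^R+\zeta(R+1)^2b^{R/2}\le1/2$. Induction in \eqref{eq:ms} gives $e_v(k\tau)\le2^{-k}b^{(L-|v|)/2}$. Consequently $a_h(t)\ge2c_*-2^{-\lfloor t/\tau\rfloor}b^{L/2}$, which proves \eqref{eq:escape}.
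\end{proof}

\section{Encoding of a counting problem in a pulse}\label{sec:pulse}

A \emph{gadget} is a finite rooted ferromagnetic tree with static fields, degrees at most three, root degree at most two and independent initial spins. Its \emph{signal} $g_B(s)$ is the magnetization of its root at time $s$, with $g_B(s)=0$ for $s<0$. It is a \emph{$\theta_0$-gadget} if $\tanh K\le\theta_0$ on all edges. \emph{Reversing} a gadget means changing the sign of all its fields and initial spins, which changes the sign of the signal.

\subsection{Comparison of two signals}

\begin{lemma}\label{lem:count}
For every fixed $\theta_0>0$ the following promise problem is \#P-hard. Given $\theta_0$-gadgets $B,B'$ with rational data, a time $t_0\ge1$ in unary and a rational $\delta_0\in(0,1]$ such that $|g_B(t_0)-g_{B'}(t_0)|\ge\delta_0$, find the sign $\chi$ of $g_B(t_0)-g_{B'}(t_0)$.
\end{lemma}

\begin{proof}
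Counting the satisfying assignments of a monotone 2-CNF formula is \#P-complete \cite{Valiant}. Let the clauses be $C_0,\dots,C_{M-1}$ and, after padding, let the variables be $x_1,\dots,x_n$ with $n=2^k\ge2$. We read $+1$ as true. We first build a tree that evaluates the formula at zero temperature. It uses graded weights to direct the flow of information, a standard device for symmetric threshold networks (see \cite{Orponen}).

The root is an AND gate with two children, a leaf and a vertex $f$. The vertex $f$ is the top of a complete binary tree with $k$ levels of OR gates, whose $n$ inputs are AND gates $y_1,\dots,y_n$. One child of $y_i$ is a vertex $a_i$ whose only child is a leaf. The other is the top of a descending path $c_{i,0},\dots,c_{i,2M}$.

An edge between depths $d-1$ and $d$ has weight $d$. A gate at depth $d$ has field $d+1$ for OR and $-(d+1)$ for AND, and the other fields vanish. All local fields are then nonzero integers. Under the rule $\s_v^s=\mathrm{sign}\,H_v^s$ a gate computes its function of its two children, a vertex with one child copies that child, and a leaf copies its parent.

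Initially the $a_i$ carry independent uniform spins $x_i$, the vertex $c_{i,2j}$ carries $-1$ if $j<M$ and $x_i$ does not occur in $C_j$, and all other spins are $+1$. The vertex $a_i$ shows $x_i$ at every even time. For $j<M$, the gate $y_i$ is thus true at time $2j+1$ exactly when $x_i$ is true and occurs in $C_j$, and $f$ shows $C_j(x)$ at time $k+2j+1$. The root at time $s+2$ is the AND of $f$ at time $s+1$ and of its own value at time $s$. It is true at time $k$, because $f$ is true up to that time. At time $t_0=k+2M$ the root therefore shows the value of the formula. Its mean is $2^{1-n}Z-1$, where $Z$ is the number of satisfying assignments.

We pass to high temperature by polynomial interpolation, as in \cite{Valiant}. Multiply all weights and fields by $\frac12\log\lambda$, where $\lambda>1$, and call the resulting gadget $B_\lambda$. Its transition probabilities have the form $\lambda^H/(1+\lambda^H)$, with integers $0<|H|\le H_{\max}$ of polynomial size. Put
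\[
Q(\lambda)=\prod_{H=1}^{H_{\max}}(1+\lambda^H)^{|B_\lambda|t_0},\qquad q=\deg Q,
\]
where $|B_\lambda|$ is the number of vertices. Then $2^nQ(\lambda)g_{B_\lambda}(t_0)$ is an integer polynomial of degree at most $q$. Letting $\lambda\to\infty$ shows that its coefficient of $\lambda^q$ is $2Z-2^n$.

It suffices to evaluate this polynomial at $\lambda=1+j/P$ for $j=1,\dots,q+1$. We take an integer $P$ of polynomial size, large enough that these $B_\lambda$ are $\theta_0$-gadgets. The values sought are integer multiples of $P^{-q}$. They are therefore determined by $g_{B_\lambda}(t_0)$ to within $2\delta_0$, for some $\delta_0$ with polynomially many digits. Such an approximation is found by bisection on $y\in(-1,1)$, taking for $B'$ a single spin with $\tanh h=y$. Whatever is answered when the promise fails, $g_{B_\lambda}(t_0)$ stays within $\delta_0$ of the current interval.
\end{proof}

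\subsection{Selection of a single time}

An amplifier responds to a signal at all times, whereas the hard information sits at the time $t_0$. We isolate it by sending a disagreement along a weak path, timed to pass the root of the gadget at that moment.

\begin{lemma}\label{lem:probe}
Fix an integer $\Lambda\ge2$ and a rational $0<\theta_0\le1/(6\Lambda)$. From an instance of Lemma~\ref{lem:count} one can construct in polynomial time a rational $\delta\in(0,\theta_0]$ and four $\theta_0$-gadgets whose signals have a sum $S$ satisfying, with $\ell=t_0+1$,
\begin{equation}\label{eq:S}
S(s)=0\ \text{ for } s<\ell,\qquad \chi S(\ell)-\sum_{s>\ell}\Lambda^{s-\ell}|S(s)|\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
Set $\gamma=\theta_0\delta_0/(100\Lambda^26^\ell)$, $\kappa=\artanh\gamma$ and $\delta=2^{-\ell-1}\gamma^{\ell+1}\delta_0$. Take a path $z_0,\dots,z_\ell$, join $z_\ell$ to the root of $B$, and give all these new edges the coupling $\kappa$. Put the field $h_*=\artanh(3/4)$ on $z_\ell$ and no field on the rest of the path. Start $z_1,\dots,z_\ell$ at $+1$ and $z_0$ at $\pm1$. This defines two gadgets $B^\pm$ rooted at $z_\ell$, and $g_{B^+}-g_{B^-}=2q_B$, where $q_B(s)$ is their probability of disagreement at $z_\ell$. Do the same with $B'$. The four gadgets are $B'^+$, $B^-$ and the reversals of $B'^-$ and $B^+$. Thus $S=2(q_{B'}-q_B)$, which vanishes before time $\ell$.

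At time $\ell$ we use \eqref{eq:cone}. For $k<\ell$ we have $H_k=\pm\kappa$, so $\psi_\kappa(H_k)=\tilde\gamma:=\gamma/(1+\gamma^2)\ge\gamma/2$. The last field is $h_*+\kappa\s$, where $\s$ is the spin at the root of $B$ at time $t_0$. Writing $\tilde g_B=\E\s$, we obtain
\[
q_B(\ell)=\tilde\gamma^{\ell-1}(c_0-c_1\tilde g_B),\qquad c_1=\tfrac14\bigl[2\tanh h_*-\tanh(h_*+2\kappa)-\tanh(h_*-2\kappa)\bigr],
\]
where $c_0$ does not depend on $B$. Since $-\tanh''\ge1/2$ on $[0.9,1.1]$, which contains $h_*\pm2\kappa$, we have $c_1\ge\gamma^2/2$. The new edge changes each transition probability of the root of $B$ by at most $\kappa/2$. Hence $|\tilde g_B-g_B(t_0)|\le\kappa t_0\le\delta_0/4$, and likewise for $B'$. It follows that
\[
\chi S(\ell)\ge2\,(\gamma/2)^{\ell-1}\,(\gamma^2/2)\,(\delta_0/2)=2\delta .
\]

For later times, \eqref{eq:dis} bounds $q_B(s)$ by the sum of $\prod\tanh K$ over the walks of $s$ steps from $z_0$ to $z_\ell$. There is no such walk for $s=\ell+1$. For $s\ge\ell+2$ there are at most $3^s$. Each of them takes at least $\ell+2$ steps on new edges, since it either stays on the path or also enters and leaves $B$. The same holds for $B'$, so $|S(s)|\le2\cdot3^s\gamma^{\ell+2}\theta_0^{s-\ell-2}$. As $3\Lambda\theta_0\le1/2$,
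\[
\sum_{s>\ell}\Lambda^{s-\ell}|S(s)|\le36\cdot3^\ell\Lambda^2\gamma^{\ell+2}\le\delta .\qedhere
\]
\end{proof}

\subsection{Transmission through weak links}

Since couplings are symmetric, a gadget attached to another system is itself perturbed. For a weak link this reaction is of second order.

\begin{lemma}\label{lem:link}
Attach at most two gadgets to each vertex of a finite tree $T$, by edges from their roots with $\tanh K=\eta\le1/2$. Let the initial states of $T$ and of the gadgets be independent. Given the history of $T$ before time $s\ge1$, the spins of $T$ at time $s$ are independent. They obey the rule \eqref{eq:w} of $T$ alone, with an additional history-dependent field $\eta\sum_Bg_B(s-1)+O(\eta^2s)$ at each vertex that carries gadgets. The sum runs over these gadgets and the implied constant is absolute.
\end{lemma}

\begin{proof}
Once the history of $T$ is fixed, the weight of the gadget histories up to time $s-1$ is a product over the vertices $v$ of $T$. This gives the independence. The factor of $v$ is proportional to the law of its isolated gadgets, multiplied by at most $3(s-1)$ ratios. These compare the transition probabilities of $v$ and of the roots with and without the links. As $|\partial\log w/\partial H|\le2$, each ratio is $e^{O(\eta)}$.

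The sum $Y$ of the root spins at time $s-1$ therefore has conditional mean $\E Y=\sum_Bg_B(s-1)+O(\eta s)$, a bound which is trivial when $\eta s>1$. The additional field $\varphi$ is defined by $\tanh(H+\varphi)=\E\tanh(H+KY)$, where $H$ is the local field from $T$. It satisfies $|\varphi|\le2K$. Uniformly in $H$ and $|x|\le2$ we have $\tanh(H+x)=\tanh H+(x+O(x^2))/\cosh^2H$. Hence $\varphi=\eta\,\E Y+O(\eta^2)$.
\end{proof}

We now join the four gadgets of Lemma~\ref{lem:probe} in pairs to two new spins, by edges with $\tanh K=\eta$. We join these two spins to a third one by edges with $\tanh K=\eta^2$. The new spins have no field and uniform initial values. Two applications of Lemma~\ref{lem:link} show that the resulting gadget has signal $\eta^3S(s-2)+O(\eta^4s)$.

Attach a copy of this gadget to each port of an amplifier, by an edge with $\tanh K=\eta^4$, and put a static field $h$ on the ports. Let $m^+(t)$ be the output of the dynamic cavity equations at the root port. Let $m^-(t)$ be the output when the gadget is reversed.

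In the cover every port carries its own copy of the gadget. By Lemma~\ref{lem:link}, each port feels at time $s$ a field within $C_1\eta^8s$ of $h\pm\eta^7S(s-3)$, where $C_1\ge1$ is an absolute constant. Put $r=\ell+3$ and $\Gamma_s=\chi\eta^7S(s-3)$. Then \eqref{eq:S} says that $\Gamma$ is a positive pulse:
\begin{equation}\label{eq:pulse}
\Gamma_r-\sum_{s\ne r}\Lambda^{|s-r|}|\Gamma_s|\ge\eta^7\delta .
\end{equation}
Under the common-noise coupling, a process whose history-dependent fields lie between two deterministic sequences lies between the two corresponding processes. For any $\xi\ge C_1\eta^8t$ we therefore have
\begin{equation}\label{eq:sand}
m^{\chi}(t)\ge\Phi_t(h-\xi+\Gamma),\qquad m^{-\chi}(t)\le\Phi_t(h+\xi-\Gamma).
\end{equation}
In both applications below all these fields lie in $[-1,1]$.

\section{Results}\label{sec:res}

\subsection{The sharp threshold}

\begin{theorem}\label{th:main}
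Fix $\Delta\ge3$ and $\beta>0$, and consider the problem $\mathrm{DC}(\Delta,\beta)$, in which the initial condition is an arbitrary Bethe state.

(a) If $(\Delta-1)\tanh\beta\le1$, it can be solved with any fixed accuracy $\eps>0$ in polynomial time. If the inequality is strict, the time is also polynomial in $1/\eps$.

(b) If $(\Delta-1)\tanh\beta>1$, there is $\eps_0=\eps_0(\Delta,\beta)>0$ such that solving it with accuracy $\eps_0$ is \#P-hard. This holds even for ferromagnets on one fixed graph with a tree attached to one of its vertices.
\end{theorem}

\begin{proof}
For (a), solve the equations exactly up to time $\min(t,n)$, with $n$ from Lemma~\ref{lem:easy}.

For (b), the idea is that a very small static field drives the amplifier out of the paramagnetic state, and that a negative pulse delays this escape by a fixed fraction of its duration. Take the amplifier of Lemma~\ref{lem:amp}, its constants $\Lambda,D$ from Lemma~\ref{lem:move}, and a positive rational $\theta_0\le\min(\tanh\beta,1/(6\Lambda))$. Define the constants
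\[
N=\lceil32\,C_*\log\Lambda\rceil,\qquad\eps_0=c_*/(3N).
\]
Given an instance of Lemma~\ref{lem:count}, apply Lemma~\ref{lem:probe} and choose an integer $W$ of polynomial size such that
\[
W\ge r+D,\qquad\Lambda^{-W}\le\delta,\qquad\Lambda^W\ge4^NC_1NW.
\]
Put $\eta=\Lambda^{-4W}$, $h_j=4^{-j}\Lambda^{-31W}$ and $\xi=C_1\eta^8NW$. These choices give $\eta\le\theta_0$ and
\begin{equation}\label{eq:par}
\xi\le h_N,\qquad h_0W\Lambda^W\le\eta^7\delta,\qquad NW\ge C_*\log(1/h_N).
\end{equation}

For $j=0,\dots,N-1$ let $m_j^\pm$ be the outputs $m^\pm(t)$ at time $t=(j+1)W$, with the static field given by $\tanh h=h_j/2$. These are $2N$ instances of $\mathrm{DC}(\Delta,\beta)$ of polynomial length. Since $h_j/2\le h\le3h_j/4$ and $\xi\le h_j/4$, we have $h-\xi\ge h_{j+1}$ and $h+\xi\le h_j$.

Write $\alpha_j=a_{h_j}(jW)$. For the positive pulse, \eqref{eq:sand}, \eqref{eq:pulse} and Lemma~\ref{lem:move} give
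\[
m_j^{\chi}\ge\Phi_t(h_{j+1}+\Gamma)\ge\Phi_t(h_{j+1})=\alpha_{j+1}.
\]
For the negative pulse we compare $u'=h_j-\Gamma$ with the sequence $u$ that equals $0$ up to time $W$ and $h_j$ afterwards. Here $u_r-u_r'=\Gamma_r-h_j$ and $(u_s'-u_s)_+\le|\Gamma_s|+h_j\mathbf 1_{s\le W}$. The hypothesis of \eqref{eq:move} thus follows from \eqref{eq:pulse} and the second inequality in \eqref{eq:par}. Using \eqref{eq:shift},
\[
m_j^{-\chi}\le\Phi_t(u')\le\Phi_t(u)=\alpha_j .
\]
The two bounds telescope. Since $\alpha_0=0$, and $\alpha_N\ge c_*$ by \eqref{eq:escape} and \eqref{eq:par},
\begin{equation}
\chi\sum_{j=0}^{N-1}\bigl(m_j^+-m_j^-\bigr)\ge\alpha_N-\alpha_0\ge c_* .
\end{equation}
Answers of accuracy $\eps_0$ change the sum by at most $2c_*/3$, so they determine $\chi$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{Independent initial spins}

The stationarity \eqref{eq:shift} requires a correlated initial state. The numerical study in \cite{DFA} starts from independent spins. For this smaller class part (a) of Theorem~\ref{th:main} still applies, and at large degree it is nearly optimal.

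\begin{theorem}\label{th:prod}
There is an absolute constant $C$ with the following property. If $\Delta>C$ and $(\Delta-1)\tanh\beta\ge1+C/\Delta$, then solving $\mathrm{DC}(\Delta,\beta)$ with accuracy $1/(5\sqrt\Delta)$ is \#P-hard, even for ferromagnets with independent initial spins.
\end{theorem}

\begin{proof}
Take as amplifier the complete graph on $b+1$ vertices, with independent uniform initial spins and with every vertex a port. Its cover is the $b$-regular tree, and attaching the gadgets raises the degrees to $\Delta$. For $C$ large enough we can choose a rational $\theta=\tanh K\le\tanh\beta$ such that $\rho=b\theta$ satisfies $e^{7000/b}\le\rho\le2$. Then $K\le3/b$. Lemma~\ref{lem:move} holds with $D=0$, and we choose $\theta_0$ as in the previous proof.

Given an instance of Lemma~\ref{lem:count}, set $h=0$ and $\eps=b^{-1/2}$. Let $t_1$ be the largest integer with $\rho^{2t_1}\le\eta^{-15}$, and put $\xi=C_1\eta^8t_1$. The rational $\eta$ is taken small enough that $\eta\le\theta_0$, $t_1>r$, $\xi+\eta^7\le K$, and the two estimates below that call for small $\eta$ hold. Polynomially many digits suffice for all of these.

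By symmetry $\Phi_t(0)=0$. Hence \eqref{eq:dis} gives, for $t\le t_1$ and small $\eta$,
\begin{equation}\label{eq:junk}
|\Phi_t(\pm\xi)|\le\xi t_1\rho^{t_1}\le C_1t_1^2\eta^{1/2}\le\eps/2 .
\end{equation}
Let $u^y_s=-\xi+y\,\mathbf 1_{s=r}$ and $y_0=\eta^7\delta$. For $r\le t\le t_1$, \eqref{eq:sand}, \eqref{eq:pulse} and Lemma~\ref{lem:move} yield
\begin{equation}\label{eq:two}
m^{-\chi}(t)\le\Phi_t(\xi)\le\eps/2,\qquad m^{\chi}(t)\ge\Phi_t(u^{y_0}).
\end{equation}
We claim that $\Phi_t(u^{y_0})\ge\eps$ for some $t\in[r,t_1]$. Suppose not. By monotonicity and \eqref{eq:junk}, we then have $|\Phi_t(u^y)|\le\eps$ for all such $t$ and all $y\in[0,y_0]$.

Under the fields $u^y$ the configuration at any time is a factor of i.i.d., that is, a function of independent vertex labels which commutes with the automorphisms of the tree. For such a process on the $b$-regular tree, the correlation at distance $k$ has modulus at most $(k+1-2k/b)(b-1)^{-k/2}$ (\cite{BSV}, Theorems 2.2 and 3.1). With $k=2$ this bounds by $4b$ the variance of the sum of the $b$ neighbours of a vertex. At times in $[r,t_1]$ that sum therefore has $L^2$ norm at most $b\eps+2\sqrt b=3\sqrt b$. The fields $H_k$ in \eqref{eq:cone} thus satisfy
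\[
\E H_k^2\le K^2(2+3\sqrt b)^2\le225/b .
\]

Let $L=t_1-r$ and define $I(v,r)$ as in Lemma~\ref{lem:move}, with final time $t_1$. For $|v|=L$, \eqref{eq:cone}, \eqref{eq:psi} and Jensen's inequality give
\[
I(v,r)\ge2\theta^L\,\E\exp\Bigl(-\sum_{k=1}^LH_k^2\Bigr)\ge2\bigl(\theta e^{-225/b}\bigr)^L .
\]
There are at least $(b-1)^L$ such vertices, and $(b-1)\theta e^{-225/b}\ge\rho\,e^{-227/b}\ge\rho^{29/30}$. By \eqref{eq:der}, $\partial_y\Phi_{t_1}(u^y)\ge c\,\rho^{29L/30}$, where $c>0$ depends only on the amplifier. Integrating over $y$ and using $\rho^{t_1+1}\ge\eta^{-15/2}$, we find
\[
2\eps\ge c\,\eta^7\delta\,\rho^{29L/30}\ge c\,2^{-r-1}\delta\,\eta^{-1/4},
\]
which is false for small $\eta$. This proves the claim.

By \eqref{eq:two}, the maximum over $t\in[r,t_1]$ is at least $\eps$ for $m^\chi$ and at most $\eps/2$ for $m^{-\chi}$. Polynomially many answers of accuracy $1/(5\sqrt\Delta)<\eps/4$ therefore determine $\chi$.
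\end{proof}

\section{Higher order closures}

At bounded degree the Markovian closure of order $n$ of \cite{DFA} stores $2^{O(n)}$ numbers per edge and per time step. With $n=O(\log\mathcal N)$ and polynomially many digits it runs in polynomial time. So does a matrix product scheme with polynomial bond dimension, precision and number of iterations. Unless every \#P problem can be solved in polynomial time, Theorem~\ref{th:main} shows that at each temperature below the critical one, each such scheme errs by more than $\eps_0$ on infinitely many instances. Above the critical temperature, histories of length $O(\log(1/\eps))$ are enough. The algorithm that shows this is a plain truncation; we have not analysed the particular projection of \cite{DFA}.

The obstruction needs feedback as well as instability. On a fully asymmetric network of bounded degree with independent initial spins, the magnetizations obey a closed Lipschitz recursion \cite{DGZ,Neri,DFA}. Arithmetic with $O(t+\log(1/\eps))$ digits then suffices at any temperature, however small the parameters. The hardness also concerns the cover, which is the system that the cavity equations describe. The dynamics on the finite graph $\mathcal G$ itself can be sampled directly.

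Two questions remain. One is whether the threshold for independent initial spins is exactly the critical temperature at every $\Delta\ge3$. The other is the cost of the homogeneous ferromagnet on a random graph, about which our worst-case lower bounds say nothing.

\begin{thebibliography}{99}
\bibitem{MM} M. M\'ezard and A. Montanari, \textit{Information, Physics, and Computation} (Oxford University Press, 2009).
\bibitem{Neri} I. Neri and D. Boll\'e, The cavity approach to parallel dynamics of Ising spins on a graph, J. Stat. Mech. (2009) P08009.
\bibitem{Kanoria} Y. Kanoria and A. Montanari, Majority dynamics on trees and the dynamic cavity method, Ann. Appl. Probab. \textbf{21}, 1694 (2011).
\bibitem{DGZ} B. Derrida, E. Gardner and A. Zippelius, An exactly solvable asymmetric neural network model, Europhys. Lett. \textbf{4}, 167 (1987).
\bibitem{Lokhov} A. Y. Lokhov, M. M\'ezard and L. Zdeborov\'a, Dynamic message-passing equations for models with unidirectional dynamics, Phys. Rev. E \textbf{91}, 012811 (2015).
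\bibitem{AM} E. Aurell and H. Mahmoudi, Dynamic mean-field and cavity methods for diluted Ising systems, Phys. Rev. E \textbf{85}, 031119 (2012).
\bibitem{DFA} G. Del Ferraro and E. Aurell, Dynamic message-passing approach for kinetic spin models with reversible dynamics, Phys. Rev. E \textbf{92}, 010102(R) (2015), arXiv:1409.4684.
\bibitem{CME} E. Aurell, G. Del Ferraro, E. Dom\'inguez and R. Mulet, Cavity master equation for the continuous time dynamics of discrete-spin models, Phys. Rev. E \textbf{95}, 052119 (2017).
\bibitem{BDF} T. Barthel, C. De Bacco and S. Franz, Matrix product algorithm for stochastic dynamics on networks applied to nonequilibrium Glauber dynamics, Phys. Rev. E \textbf{97}, 010104(R) (2018).
\bibitem{CB} S. Crotti and A. Braunstein, Matrix product belief propagation for reweighted stochastic dynamics over graphs, arXiv:2303.17403.
\bibitem{CBB} S. Crotti, T. Barthel and A. Braunstein, Nonequilibrium steady-state dynamics of Markov processes on graphs, arXiv:2411.19100.
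\bibitem{LRW} D. Lacker, K. Ramanan and R. Wu, Marginal dynamics of probabilistic cellular automata on trees, arXiv:2510.22533.
\bibitem{Weitz} D. Weitz, Counting independent sets up to the tree threshold, Proc. STOC 2006, p. 140.
\bibitem{Sly} A. Sly, Computational transition at the uniqueness threshold, Proc. FOCS 2010, p. 287.
\bibitem{Post} Postselection in thermal correlations: the sign of spin influence in the Ising model at fixed temperature, arXiv:2612.31234.
\bibitem{MS} E. Mossel and A. Sly, Exact thresholds for Ising--Gibbs samplers on general graphs, Ann. Probab. \textbf{41}, 294 (2013).
\bibitem{PW} Y. Peres and P. Winkler, Can extra updates delay mixing?, Commun. Math. Phys. \textbf{323}, 1007 (2013), arXiv:1112.0603.
\bibitem{AG} M. Aizenman and G. Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, J. Stat. Phys. \textbf{63}, 817 (1991).
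\bibitem{ES} P. Erd\H{o}s and H. Sachs, Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe \textbf{12}, 251 (1963).
\bibitem{BKMP} N. Berger, C. Kenyon, E. Mossel and Y. Peres, Glauber dynamics on trees and hyperbolic graphs, Probab. Theory Relat. Fields \textbf{131}, 311 (2005).
\bibitem{Valiant} L. G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. \textbf{8}, 410 (1979).
\bibitem{Orponen} P. Orponen, The computational power of discrete Hopfield nets with hidden units, Neural Comput. \textbf{8}, 403 (1996).
\bibitem{BSV} \'A. Backhausz, B. Szegedy and B. Vir\'ag, Ramanujan graphings and correlation decay in local algorithms, Random Struct. Algorithms \textbf{47}, 424 (2015), arXiv:1305.6784.
\end{thebibliography}

\end{document}
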